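# The Price of Correlated Variables in Weighted Basis Pursuit: A Square-Root Law for Random Supports

Claude

*Autonomous unpublished manuscript*

***Abstract*—Basis Pursuit recovers a very sparse signal from about $2K\log(N/K)$ uncorrelated Gaussian measurements. For designs with $E[H_{ia}H_{jb}]=\frac1M C_{ij}D_{ab}$ and $D_{aa}=1$, a replica calculation predicts an extra factor, the normalized trace of the inverse of $\mathbf D$ restricted to the support. We ask how much of such a penalty is caused by the correlations, and how much by the convention of giving all variables the same variance. Let $\mathbf C,\mathbf D$ be positive definite and put $\psi=\frac1N\operatorname{tr}\mathbf D^{-1}$. We assume noise-free measurements of an i.i.d. signal with random signs and density $K/N\le1/4$. With equal $\ell_1$ weights, the mean recovery threshold is at most $\psi K(2\log(N/K)+O(1))$. With weights chosen from $\mathbf D$ and $K$, it is $O(\sqrt\psi\,K\log(N/K))$. In the very sparse limit the first bound is attained with its leading constant, and the second up to an absolute factor. Moreover, for each $\mathbf D$, suitable weights bring the mean threshold down to at most $(2+\epsilon)K\log(N/K)$, except on a set of values of $\log(N/K)$ of measure $O_\epsilon(\psi)$ in each window $[\Lambda,2\Lambda]\subset[2,\log N]$.**

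***Index Terms*—Compressed sensing, correlated designs, weighted Basis Pursuit, statistical dimension, transportation inequality.**

## I. Introduction

A sparse vector $\mathbf x_0\in\mathbb R^N$ can often be recovered from $M\ll N$ measurements $\mathbf y=\mathbf H\mathbf x_0$ by minimizing the $\ell_1$ norm. If $\mathbf H$ has independent standard Gaussian entries and $\mathbf x_0$ has $K\ll N$ nonzero components, recovery sets in at $M\sim2K\log(N/K)$ [2], [3].

The variables of a real design are usually correlated. Ramezanali, Mitra and Sengupta [1] considered Gaussian matrices with covariance $\frac1MC_{ij}D_{ab}$; see also [4]. For $D_{aa}=1$, their replica analysis of the very sparse limit gives

$$M\sim2\,\psi_K(\mathbf D)\,K\log\frac NM,\qquad \psi_K(\mathbf D)=E_A\Big[\frac1K\operatorname{tr}\mathbf D_A^{-1}\Big]\ge1, \tag{1}$$

where $\mathbf D_A$ is the principal submatrix on a random set $A$ of $K$ indices. The condition $D_{aa}=1$, however, is a choice made by the user. Columns can be rescaled after the data are collected, which amounts to weighting the $\ell_1$ norm. How much of the correlation penalty survives the best rescaling?

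We answer this in terms of $\psi=\psi_N(\mathbf D)$, the largest of the quantities $\psi_K(\mathbf D)$. Take random supports, and let $N\to\infty$ and then $K/N\to0$. Among matrices with a given bound on $\psi$, the worst penalty is $\psi$ for equal weights and of order $\sqrt\psi$ for the best weights. For any single matrix with $\psi=o(\log N)$, suitable weights remove the penalty to leading order at most values of $\log K$. If all variables are equivalent by symmetry, equal weights already do so. We also show that (1), which was derived for $\mathbf D$ near the identity, can be too large or too small by any constant factor.

The rigorous exact asymptotics of Huang [5] and of Celentano, Montanari and Wei [6] assume a bounded condition number. In that regime $\psi_K\to1$ as $K/N\to0$, by (2) below. For general spectra, restricted eigenvalue theory gives recovery of all $K$-sparse signals from $O(K\log N/\lambda_{\min}(\mathbf D))$ measurements [7]. For random supports, we replace the largest inverse eigenvalue by the square root of the mean inverse eigenvalue.

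The closest earlier work is by Kelner, Koehler, Meka and Rohatgi [8], who showed that rescaling can succeed where unit variances fail. They assume that the rescaled covariance is bounded below by $\mathbf I$ on approximately sparse vectors, and above by $\alpha\mathbf I$ plus a matrix of rank $r$. Then $O((\alpha K+r)\log N)$ samples suffice for every signal, and the scaling can be learned at the cost of a further factor $K$. We need no such decomposition and reach the constant 2, but our supports are random and $\mathbf D$ is known. The same authors constructed ill-conditioned designs and tailored signal distributions that defeat every invertible preconditioner [9]. Our lower bound uses the i.i.d. signal model and matches our upper bound at every value of $\psi$. For uncorrelated designs, weights have long been used to encode prior information on the support [10].

Our main tool is a chain rule derived from Talagrand's transportation inequality [11]. We reveal the support one coordinate at a time, and each answer costs at most about twice its code length in measurements. Projecting a Gaussian vector onto a convex set cut by slabs, with Šidák's inequality [12] controlling the cost, is an idea used in Rothvoss's discrepancy algorithm [13].

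*Outline of the Paper:* Section II sets up the model and states a general bound on the threshold, which is proved in Appendix A. Section III treats equal weights. Section IV derives the results for optimized weights and gives the matching example, whose geometric ingredient is proved in Appendix B.

## II. Problem Formulation

Let $\mathbf H=M^{-1/2}\mathbf C^{1/2}\mathbf G\mathbf D^{1/2}$, where $\mathbf G$ has independent standard Gaussian entries, $\mathbf C$ and $\mathbf D$ are positive definite, and $D_{aa}=1$. The kernel of $\mathbf H$ does not depend on $\mathbf C$, so we take $\mathbf C=\mathbf I$.

The signal is independent of $\mathbf H$. Its support is $A=\{a:\chi_a=1\}$, where the $\chi_a$ are independent Bernoulli variables of mean $\rho\le1/4$. Its signs on $A$ are read from an independent uniform vector $\mathbf s\in\{\pm1\}^N$. The magnitudes play no role. We write
$$K=\rho N,\qquad L=\log(1/\rho),\qquad \beta_a=(\mathbf D^{-1})_{aa},\qquad \psi=\frac1N\sum_a\beta_a .$$

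The entry $(\mathbf D_A^{-1})_{aa}$ is the reciprocal of the variance of variable $a$ given the other variables in $A$. Hence $1\le\psi_K\le\psi\le1/\lambda_{\min}(\mathbf D)$, where $K$ is rounded up in $\psi_K$. Since $\operatorname{tr}(\mathbf D_A^{-1}-\mathbf I)=\operatorname{tr}[(\mathbf D_A-\mathbf I)^2\mathbf D_A^{-1}]$, for $K\ge1$ we also have

$$\psi_K\le1+\frac{2\rho\,\|\mathbf D-\mathbf I\|_F^2}{N\lambda_{\min}}\le1+2\rho\frac{\lambda_{\max}}{\lambda_{\min}}. \tag{2}$$

Given positive weights $\mathbf w$, weighted Basis Pursuit minimizes $\sum_aw_a|x_a|$ subject to $\mathbf H\mathbf x=\mathbf H\mathbf x_0$. It succeeds if $\mathbf x_0$ is the unique minimizer. The weights may depend on $\mathbf D$ and $\rho$, but not on $\mathbf x_0$ or $\mathbf G$. The directional derivative and the subdifferential of the penalty at $\mathbf x_0$ are
$$\ell(\mathbf u)=\sum_{a\in A}w_as_au_a+\sum_{a\notin A}w_a|u_a|,$$
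$$F(\mathbf w)=\{\mathbf z\in Q_{\mathbf w}:z_a=s_aw_a\text{ for }a\in A\},\qquad Q_{\mathbf w}=\prod_a[-w_a,w_a].$$

Equip $\mathbb R^N$ with the norm $\|\mathbf z\|^2=\mathbf z^\top\mathbf D^{-1}\mathbf z$, and write $|\cdot|$ for the usual norm. A vector $\mathbf g\sim\mathcal N(0,\mathbf D)$ is standard Gaussian for $\|\cdot\|$. For a nonempty closed convex set $F$, let $\Pi_F$ be the projection onto $F$ in this norm, and define
$$\mathcal E(F)=E_{\mathbf g}\|\mathbf g-\Pi_F\mathbf g\|^2 .$$

The *threshold* $M_c(\mathbf w)$ is the statistical dimension of the cone $\mathbf D^{1/2}\{\ell\le0\}$. It is a function of $\mathbf x_0$, is at most $N$, and has the two standard expressions [3]

$$M_c(\mathbf w)=E_{\mathbf g}\sup_{\ell(\mathbf u)\le0}\frac{(\mathbf g^\top\mathbf u)_+^2}{\mathbf u^\top\mathbf D\mathbf u}
=E_{\mathbf g}\inf_{t\ge0,\ \mathbf z\in tF(\mathbf w)}\|\mathbf g-\mathbf z\|^2, \tag{3}$$

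with $0/0=0$. In particular $M_c(\mathbf w)\le\mathcal E(F(\mathbf w))$. By [3, Theorem 7.1], given $\mathbf x_0$, the probability of failure when $M\ge M_c+\lambda$ and the probability of success when $M\le M_c-\lambda$ are each at most

$$4\exp\Big(-\frac{\lambda^2/8}{M_c+\lambda}\Big). \tag{4}$$

Our upper bounds hold for each fixed $\mathbf s$. Replacing $D_{ab}$ by $s_aD_{ab}s_b$ changes neither $\beta_a$ nor $\mathcal E(Q_{\mathbf w})$, so in proving them we take all $s_a=1$.

**Lemma 1 (Chain Rule).** *Let $F,B$ be closed convex sets with $F\ne\emptyset$ and $p=P(\Pi_F\mathbf g\in B)>0$. Then*
$$\mathcal E(F\cap B)\le\mathcal E(F)+2\log(1/p).$$

The proof is in Appendix A. Šidák's inequality [12] states that $P(\mathbf g\in Q_{\mathbf w})\ge\prod_aP(|g_a|\le w_a)$. Since $P(|g_a|>\tau)\le e^{-\tau^2/2}$, Lemma 1 with $F=\mathbb R^N$ gives

$$\mathcal E(Q_{\tau\mathbf 1})\le2N\log\frac1{1-\rho}\le3K\qquad\text{for }\tau\ge\sqrt{2L}. \tag{5}$$

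**Lemma 2 (Centered Correction).** *Let $0\le w_a\le\tau$ and $\tilde w_a=w_a+4\rho\tau$. Suppose that $\mathbf z,\mathbf q\in Q_{\mathbf w}$ agree on $A$, and put*
$$f_a=\frac{\chi_a-\rho}{1-\rho}\,(\tilde w_a-q_a). \tag{6}$$
*Then $\mathbf z+\mathbf f\in F(\tilde{\mathbf w})$.*

*Proof.* On $A$ we have $z_a+f_a=\tilde w_a$. Off $A$, the bound $0\le\tilde w_a-q_a\le3\tau$ gives $|f_a|\le4\rho\tau$. ∎

We choose the weights by finding the narrowest box into which $\mathbf g$ can be moved at mean cost $m$:

$$W_\tau(m)=\min\Big\{\frac1{N\psi\tau}\sum_a\beta_aw_a\ :\ 0\le w_a\le\tau,\ \ \mathcal E(Q_{\mathbf w})\le m\Big\}. \tag{7}$$

Set $W_\tau(m)=1$ if no $\mathbf w$ is feasible. Then $W_\tau$ is nonincreasing with values in $[0,1]$. A convex combination of boxes is the box of the combined weights, so $\mathcal E(Q_{\mathbf w})$ is convex in $\mathbf w$, and it is clearly continuous. Thus (7) is a convex program, and it does not involve the signal.

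**Proposition 1 (Threshold Bound for Arbitrary Correlations).** *Let $\tau\ge\sqrt{2L}$ and $m\ge3K$. Let $\mathbf w$ solve (7), and put $\tilde{\mathbf w}=\mathbf w+4\rho\tau\mathbf 1$ and $h=2|A|L+3K$. Then*
$$\sqrt{M_c(\tilde{\mathbf w})}\le\sqrt{m+h}+Z, \tag{8}$$
*where the random variable $Z\ge0$ satisfies*
$$EZ^2\le8\psi K\tau^2\Big(E\big[W_\tau(m)-W_\tau(m+h)\big]+2\rho\Big). \tag{9}$$

The first term in (8) does not depend on $\mathbf D$. In (9), apart from the small term $2\rho$, the factor $\psi$ multiplies an increment of a bounded monotone function. Most such increments are small. Table I collects the notation.

**TABLE I: Notation.**

| Symbol | Meaning |
|---|---|
| $\rho,\ K,\ L$ | Density, mean support size $\rho N$, and $\log(1/\rho)$ |
| $\beta_a,\ \psi$ | Diagonal entries of $\mathbf D^{-1}$ and their mean |
| $M_c(\mathbf w)$ | Recovery threshold for the signal $\mathbf x_0$ |
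| $Q_{\mathbf w},\ F(\mathbf w)$ | Box of half-widths $\mathbf w$, and its face selected by $\mathbf x_0$ |
| $\mathcal E(F)$ | Mean squared distance from $\mathbf g$ to $F$ |
| $W_\tau(m)$ | Least normalized width of a box of cost at most $m$ |
| $c_1,c_2,\dots$ | Positive absolute constants |

## III. Basis Pursuit with Equal Weights

We first show that (1), with $\psi$ in place of $\psi_K$, is the exact worst case for standardized variables.

**Theorem 1 (Equal Weights).**

*(a) For every $\mathbf D$ and every $\rho\le1/4$, we have $EM_c(\mathbf 1)\le\psi K(2L+c_1)$.*

*(b) For every $\psi_0\ge1$ there is a sequence of matrices $\mathbf D$, independent of $\rho$, along which $\psi$ and $\psi_K$ tend to $\psi_0$ as $N\to\infty$ at fixed $\rho$. For $\epsilon\in(0,1)$ and $\rho\le\rho_0(\psi_0,\epsilon)$, they satisfy $M_c(\mathbf 1)\ge(2-\epsilon)\psi_0KL$ with probability tending to one.*

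*Proof.* (a) Let $\tau=\sqrt{2L}$. Apply Lemma 2 with $\mathbf w=\tau\mathbf 1$ and $\mathbf q=\mathbf z=\Pi_{Q_{\mathbf w}}\mathbf g$. Each $z_a$ is an odd function of $\mathbf g$. It is 1-Lipschitz, because projections are contractions and $|y_a|\le\|\mathbf y\|$ for all $\mathbf y$. Hence $Ez_a=0$, and $Ez_a^2\le1$ by the Gaussian Poincaré inequality [14].

Given $\mathbf g$, the $f_a$ are independent and centered. By (3) and (5),
$$EM_c(\mathbf 1)\le E\|\mathbf g-\mathbf z\|^2+\sum_a\beta_aEf_a^2\le3K+\frac{\psi K}{1-\rho}\big(2L(1+4\rho)^2+1\big).$$
Since $\rho L\le1/e$, this proves (a).

(b) Let $N$ be even, put $\kappa=1/(2\psi_0-1)$, and split the indices into halves $I,J$. Take

$$\mathbf D=\mathbf I\oplus\big(\kappa\mathbf I+(1-\kappa)\mathbf 1\mathbf 1^\top\big). \tag{10}$$

The inverse of a large principal submatrix of the second block has diagonal entries close to $1/\kappa$. So $\psi$ and $\psi_K$ tend to $(1+1/\kappa)/2=\psi_0$.

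With independent standard Gaussians $\xi_a$, write $g_a=\xi_a$ on $I$ and $g_a=\sqrt\kappa\,\xi_a+\sqrt{1-\kappa}\,\xi_0$ on $J$. For every $\mathbf y$,

$$\|\mathbf y\|^2\ge\sum_{a\in I}y_a^2+\frac1\kappa\min_{r\in\mathbb R}\sum_{a\in J}(y_a-r)^2. \tag{11}$$

Let $\mathbf z\in tF(\mathbf 1)$ and $t_0^2=(2-\epsilon/2)L$. If $t\le t_0$, then $\|\mathbf g-\mathbf z\|^2\ge\sum_{I}(|\xi_a|-t_0)_+^2$. Each summand has mean $\rho^{1-\epsilon/4+o(1)}$ as $\rho\to0$. For small $\rho$, the sum therefore exceeds $2\psi_0KL$ with probability tending to one.

If $t\ge t_0$, keep only the indices of $A$ in (11), and call the resulting seminorm $\|\cdot\|_A$. The law of large numbers gives $\|\mathbf s\|_A^2=(\psi_0+o(1))K$ and $\|\mathbf g\|_A^2\le(1+o(1))K$. Thus, simultaneously for all $t\ge t_0$,
$$\|\mathbf g-\mathbf z\|\ge t\|\mathbf s\|_A-\|\mathbf g\|_A\ge\big(t_0\sqrt{\psi_0}-1-o(1)\big)\sqrt K .$$
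For small $\rho$, the square of the right side exceeds $(2-3\epsilon/4)\psi_0KL$.

Both events hold with joint probability tending to one in $(\mathbf x_0,\mathbf g)$. Their conditional probability given $\mathbf x_0$ therefore tends to one in probability, and (3) proves (b). ∎

In example (10) the penalty comes entirely from standardization. The common factor adds one and the same vector to every column in $J$. Projecting the measurements orthogonally to that vector leaves $M-1$ rows with independent entries, whose variances on $I$ and $J$ are in the ratio $1:\kappa$. Weights $1$ on $I$ and $\sqrt\kappa$ on $J$ then reproduce the uncorrelated problem.

The same projection applies to the equicorrelated matrix $\kappa\mathbf I+(1-\kappa)\mathbf 1\mathbf 1^\top$ alone, which is one of the examples in [1]. There, ordinary Basis Pursuit with $M$ rows succeeds at least as often as it does with $M-1$ uncorrelated rows. Since $\psi_K\to1/\kappa$, formula (1) overestimates this threshold by a factor of at least $1/\kappa$.

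## IV. Optimized Weights in the Sparse Limit

A general $\mathbf D$ has no common factor to project out. Proposition 1 replaces that step, and it remains to choose $m$.

**Theorem 2 (Square-Root Bound).** *For every $\mathbf D$ and every $\rho\le1/4$, there are positive weights $\mathbf w$ with*
$$EM_c(\mathbf w)\le200\sqrt\psi\,KL .$$

*Proof.* If $\rho\sqrt\psi>1$, this follows from $M_c\le N$. Otherwise take $\tau^2=2L$. Since $W_\tau$ is nonincreasing with values in $[0,1]$,
$$\int_{3K}^\infty\big[W_\tau(m)-W_\tau(m+h)\big]\,dm\le h .$$
As $Eh\le5KL$, some $m\in[3K,\,3K+\sqrt\psi KL]$ satisfies $E[W_\tau(m)-W_\tau(m+h)]\le5/\sqrt\psi$. For this $m$, (9) gives $EZ^2\le112\sqrt\psi KL$, while $E(m+h)\le9\sqrt\psi KL$. Now use (8), Minkowski's inequality and $(3+\sqrt{112})^2<200$. ∎

If $\mathbf D$ is fixed and the density varies, the penalty usually disappears.

**Theorem 3 (No Penalty at Most Densities).** *Let $\epsilon\in(0,1)$ and $[\Lambda,2\Lambda]\subset[2,\log N]$. For every $\mathbf D$ there is a set $\mathcal B\subset[\Lambda,2\Lambda]$ of Lebesgue measure at most $c_2\,\epsilon^{-3}\log(2/\epsilon)\,\psi$ with the following property. For each $L\in[\Lambda,2\Lambda]\setminus\mathcal B$ and $\rho=e^{-L}$, there are positive weights $\mathbf w$ such that*
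$$EM_c(\mathbf w)\le(2+\epsilon)KL,$$
*and weighted Basis Pursuit succeeds with probability at least $1-\epsilon$ whenever $M\ge(2+\epsilon)KL$.*

*Proof.* Put $\eta=\epsilon/100$ and $\tau^2=4\Lambda$, so that $2L\le\tau^2\le4L$ throughout the window. Recall that $KL=NLe^{-L}$, and define
$$\Delta(L)=W_\tau(\eta KL)-W_\tau(6KL).$$
The variable $t=\log(KL)$ satisfies $-dt/dL=1-1/L\ge1/2$. By monotonicity of $W_\tau$,
$$\int_\Lambda^{2\Lambda}\Delta(L)\,dL\le2\int_{\mathbb R}\big[W_\tau(\eta e^t)-W_\tau(6e^t)\big]dt\le2\log(6/\eta).$$

Let $\mathcal B$ consist of those $L$ for which $L<3/\eta$, or for which one of $\rho$, $1/K$ and $\Delta(L)$ exceeds $\eta^3/\psi$. Its measure is at most
$$3/\eta+2\log(\psi/\eta^3)+2\psi\eta^{-3}\log(6/\eta),$$
which is of the stated size.

For $L\notin\mathcal B$, apply Proposition 1 with $m=\eta KL\ge3K$. If $|A|\le2K$ then $m+h\le6KL$, and $P(|A|>2K)\le1/K$ by Chebyshev's inequality. Hence
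$$EZ^2\le32\psi KL\big(\Delta(L)+1/K+2\rho\big)\le128\eta^3KL .$$
Since $E(m+h)\le(2+2\eta)KL$, the bound on the mean follows from (8).

By the Chebyshev and Markov inequalities, with probability at least $1-2\eta$ we have both $|A|\le(1+\eta)K$ and $Z\le12\eta\sqrt{KL}$. On this event,
$$M_c\le\big(\sqrt{2+4\eta}+12\eta\big)^2KL\le(2+\epsilon/2)KL .$$
Finally, (4) with $\lambda=\epsilon KL/2$ is at most $4\exp(-\epsilon^2KL/112)$. This is at most $\epsilon/2$ because $K\ge\eta^{-3}$. ∎

Apply the theorem to the windows $[2^{-j}\log N,\,2^{1-j}\log N]$ for $1\le j\le j_0$, and let $j_0$ grow slowly. It follows that if $\psi=o(\log N)$, then for fixed $\epsilon$ the exceptional values of $\log K$ fill a vanishing fraction of $[0,\log N]$.

**Corollary 1 (Equivalent Variables).** *Suppose that $\mathbf D$ is invariant under a transitive group of permutations, as every circulant matrix is. Then Theorems 2 and 3 hold for ordinary Basis Pursuit, with $\mathbf w=\mathbf 1$.*

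*Proof.* Program (7) is convex and invariant under the group. Averaging a solution over the group gives a constant solution, and then $\tilde{\mathbf w}$ is constant too. ∎

The next example shows that the square root in Theorem 2 is optimal, and that the exceptional set in Theorem 3 cannot be dropped. It also shows that (1) can underestimate the threshold by any constant factor.

**Theorem 4 (Matching Lower Bound).** *Let $\psi_0\ge1$, $\epsilon>0$ and $\rho\le\rho_0(\psi_0,\epsilon)$. There is a sequence of matrices $\mathbf D$, depending on $\rho$ and of size $N\to\infty$, with $\psi\le1/\lambda_{\min}\le\psi_0$ and $\psi_K\le1+\epsilon$, such that*
$$\sup_{\mathbf w>0}\ P\big(M_c(\mathbf w)<c_3\sqrt{\psi_0}\,KL\big)\longrightarrow0 .$$

The design consists of blocks in which the sum of two variables is nearly reproduced by the other variables at a smaller $\ell_1$ cost. Below, "av" denotes the average over unordered pairs $\{a,a'\}\subset\{1,\dots,b\}$.

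**Lemma 3 (Spherical Blocks).** *Let $b$ be sufficiently large and $d=\lfloor\frac1{10}\log b\rfloor$. There are unit vectors $\mathbf v_1,\dots,\mathbf v_b\in\mathbb R^d$, and nonnegative vectors $\boldsymbol\nu^{aa'}\in\mathbb R^b$ vanishing at $a$ and $a'$, such that:*

1. *$\operatorname{av}\nu_j^{aa'}\le1.8/b$ for every $j$;*
2. *$\operatorname{av}\big(|\mathbf v_a+\mathbf v_{a'}-\sum_j\nu^{aa'}_j\mathbf v_j|^2+|\boldsymbol\nu^{aa'}|^2+(\mathbf v_a^\top\mathbf v_{a'})^2\big)\le d^{-1/2}$;*
3. *every set of at least $b/2$ of the vectors contains at least $e^{d/4}$ whose pairwise inner products are below $0.8$.*

The proof is in Appendix B.

*Proof of Theorem 4.* Put $\kappa=1/\psi_0$ and $b=\lceil\sqrt\kappa/\rho\rceil$. Let $\mathbf D$ be the direct sum of $2n$ copies of
$$\mathbf D_0=\kappa\mathbf I+(1-\kappa)\big[\mathbf v_a^\top\mathbf v_{a'}\big]_{a,a'\le b},$$
so that $N=2nb$ and $\lambda_{\min}\ge\kappa$. For small $\rho$ we have

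$$\rho b\le2\sqrt\kappa,\qquad n\ge K/(4\sqrt\kappa),\qquad d\ge L/20,\qquad d^{-1/2}\le\kappa. \tag{12}$$

Property 2 gives $\|\mathbf D-\mathbf I\|_F^2\le Nb\,d^{-1/2}$. By (2), $\psi_K\le1+4\psi_0d^{-1/2}\le1+\epsilon$ for small $\rho$.

Fix positive weights, and let $\bar w_i$ be their mean on block $i$. Multiplying $\mathbf w$ by a constant, we may assume that $n$ *light* blocks have $\bar w_i\le1$ and the other $n$ *heavy* blocks have $\bar w_i\ge1$. We build a descent direction from two parts.

*Light blocks.* In each light block at least $b/2$ indices have weight at most 2. Let $j_i$ maximize $g_j$ among them. Sudakov's inequality [14] states that $k$ centered jointly Gaussian variables at mutual $L^2$ distance at least $r$ have expected maximum at least an absolute constant times $r\sqrt{\log k}$. By property 3 it applies with $r^2=0.4$ and $k\ge e^{d/4}$. Hence $\mathbf u'=\sum_i\mathbf e_{j_i}$ satisfies

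$$\ell(\mathbf u')\le2n,\qquad \mathbf u'^\top\mathbf D\mathbf u'=n,\qquad E_{\mathbf g}\,\mathbf g^\top\mathbf u'\ge c_4n\sqrt d. \tag{13}$$

*Heavy blocks.* Say that a block has a *collision* if it contains exactly two support indices $a,a'$ and they have the same sign $s$. This has probability
$$p=\tfrac12\tbinom b2\rho^2(1-\rho)^{b-2}.$$
As $\rho\to0$, $p$ tends to $\frac14\kappa e^{-\sqrt\kappa}$, so $p\ge\kappa/12$ for small $\rho$. Given a collision, the pair is uniformly distributed. In a heavy block $i$ with a collision, put
$$\mathbf u^{(i)}=\frac{20\,s}{p\,\bar w_i}\big(\boldsymbol\nu^{aa'}-\mathbf e_a-\mathbf e_{a'}\big).$$
In the other heavy blocks put $\mathbf u^{(i)}=0$. Properties 1 and 2 give
$$E\,\ell(\mathbf u^{(i)})\le20(1.8-2)=-4,\qquad E\,\mathbf u^{(i)\top}\mathbf D\mathbf u^{(i)}\le\frac{400}{p}\big(2\kappa+d^{-1/2}\big)\le14400 .$$

These variables are independent across blocks. They are bounded uniformly in $n$ and $\mathbf w$, because $w_j\le b\,\bar w_i$ and $\bar w_i\ge1$. By Chebyshev's inequality, with probability tending to one uniformly in $\mathbf w$, the sum $\mathbf u''=\sum_i\mathbf u^{(i)}$ satisfies

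$$\ell(\mathbf u'')\le-2n,\qquad \mathbf u''^\top\mathbf D\mathbf u''\le15000\,n. \tag{14}$$

Fix a signal for which (14) holds. The two parts lie in different blocks, so for every $\mathbf g$ the vector $\mathbf u=\mathbf u'+\mathbf u''$ has $\ell(\mathbf u)\le0$ and $\mathbf u^\top\mathbf D\mathbf u\le15001\,n$. Since $\mathbf u''$ does not depend on $\mathbf g$, (13) gives $E_{\mathbf g}\,\mathbf g^\top\mathbf u\ge c_4n\sqrt d$. By (3), Jensen's inequality and (12),
$$M_c(\mathbf w)\ge\frac{c_4^2\,nd}{15001}\ge c_3\sqrt{\psi_0}\,KL .\qquad∎$$

## V. Conclusion

For noise-free recovery of very sparse signals with random support, the mean inverse eigenvalue $\psi$ determines the worst cost of correlations. That cost is a factor $\psi$ for standardized variables and a factor of order $\sqrt\psi$ after the best rescaling. The second factor requires a design matched to the density of the signal. A fixed design with $\psi=o(\log N)$ performs, after rescaling, at least as well as an uncorrelated one at most densities, to leading order.

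We have not determined the best constant in the square-root law, or the optimal size of the exceptional set in Theorem 3. Our weights also require knowledge of $\mathbf D$ and $\rho$. Whether equally good weights can be learned from the $M$ observed rows remains open.

## Appendix

### A. Proofs of Lemma 1 and Proposition 1

*Proof of Lemma 1.* Let $S=\{\mathbf g':\Pi_F\mathbf g'\in B\}$, a closed set of Gaussian measure $p$. Take any $\mathbf g$ and any $\mathbf g'\in S$. Put $\mathbf z=\Pi_F\mathbf g$ and $\mathbf z'=\Pi_F\mathbf g'\in F\cap B$. Since $\mathbf z\in F$, the projection inequality gives
$$\|\mathbf g'-\mathbf z'\|^2+\|\mathbf z-\mathbf z'\|^2\le\|\mathbf g'-\mathbf z\|^2 .$$
With the inner product of $\|\cdot\|$, it follows that
$$\begin{aligned}\|\mathbf g-\mathbf z'\|^2-\|\mathbf g-\mathbf z\|^2&=\|\mathbf g'-\mathbf z'\|^2-\|\mathbf g'-\mathbf z\|^2+2\langle\mathbf g-\mathbf g',\mathbf z-\mathbf z'\rangle\\&\le-\|\mathbf z-\mathbf z'\|^2+2\langle\mathbf g-\mathbf g',\mathbf z-\mathbf z'\rangle\\&\le\|\mathbf g-\mathbf g'\|^2 .\end{aligned}$$
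Therefore
$$\operatorname{dist}^2(\mathbf g,F\cap B)\le\operatorname{dist}^2(\mathbf g,F)+\operatorname{dist}^2(\mathbf g,S).$$

Talagrand's inequality [11] states that the squared quadratic Wasserstein distance from a probability measure to the standard Gaussian measure is at most twice its relative entropy. The Gaussian measure conditioned on $S$ has relative entropy $\log(1/p)$. Hence $E\operatorname{dist}^2(\mathbf g,S)\le2\log(1/p)$. ∎

*Proof of Proposition 1.* Program (7) is feasible by (5).

*Step 1: revealing the support.* We construct nonempty closed convex sets $Q_{\mathbf w}=F_0\supset F_1\supset\dots\supset F_N$, where $F_a$ depends only on $\chi_1,\dots,\chi_a$. Given $F_{a-1}$, let $Y=(\Pi_{F_{a-1}}\mathbf g)_a$, and let $q_a$ be its lowest $(1-\rho)$-quantile with respect to $\mathbf g$. Then $|q_a|\le w_a$ and
$$P_{\mathbf g}(Y\le q_a)\ge1-\rho,\qquad P_{\mathbf g}(Y\ge q_a)\ge\rho .$$
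The number $q_a$ is determined by $\chi_1,\dots,\chi_{a-1}$. Define
$$F_a=\begin{cases}F_{a-1}\cap\{z_a\le q_a\},&\chi_a=0,\\ F_{a-1}\cap\{z_a=q_a\},&\chi_a=1.\end{cases}$$

If $\chi_a=0$, Lemma 1 shows that $\mathcal E$ increases by at most $2\log\frac1{1-\rho}$.

If $\chi_a=1$, first pass to $F'=F_{a-1}\cap\{z_a\ge q_a\}$, at a cost of at most $2L$. Suppose that $(\Pi_{F'}\mathbf g)_a>q_a$. Then $\Pi_{F'}\mathbf g$ is a local minimizer of the distance from $\mathbf g$ over $F_{a-1}$. By convexity it is the global minimizer, so $Y>q_a$. Thus $(\Pi_{F'}\mathbf g)_a=q_a$ with probability at least $1-\rho$. By Lemma 1 again, passing from $F'$ to $F_a$ costs at most $2\log\frac1{1-\rho}$.

Summing over $a$, we obtain for every support

$$\mathcal E(F_N)\le m+2|A|L+2N\log\frac1{1-\rho}\le m+h. \tag{15}$$

*Step 2: the quantiles are close to the weights.* The set $F_N$ lies in the box $\prod_a[-w_a,q_a]$. This box is a translate $\mathbf y+Q_{\mathbf w'}$, where $w'_a=(w_a+q_a)/2\in[0,\tau]$. The function $\mathbf y\mapsto\mathcal E(\mathbf y+Q_{\mathbf w'})$ is convex and even, so it is smallest at the origin. Hence
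$$\mathcal E(Q_{\mathbf w'})\le\mathcal E(\mathbf y+Q_{\mathbf w'})\le\mathcal E(F_N)\le m+h .$$
So $\mathbf w'$ is feasible for $W_\tau(m+h)$, while $\mathbf w$ attains $W_\tau(m)$. This yields

$$\sum_a\beta_a(w_a-q_a)\le2N\psi\tau\big[W_\tau(m)-W_\tau(m+h)\big]. \tag{16}$$

*Step 3: correction.* Every $\mathbf z\in F_N$ agrees with $\mathbf q$ on $A$. Define $\mathbf f$ by (6), and note that it does not depend on $\mathbf g$. Lemma 2 gives $F_N+\mathbf f\subset F(\tilde{\mathbf w})$. Together with (3), (15) and Minkowski's inequality, this proves (8) with $Z=\|\mathbf f\|$.

Since $q_a$ is fixed before $\chi_a$ is revealed, the $f_a$ are martingale differences. The off-diagonal entries of $\mathbf D^{-1}$ therefore drop out of $E\|\mathbf f\|^2$. Using $0\le\tilde w_a-q_a\le3\tau$, we find
$$EZ^2=\frac\rho{1-\rho}\sum_a\beta_aE(\tilde w_a-q_a)^2\le4\rho\tau\sum_a\beta_aE\big(w_a-q_a+4\rho\tau\big).$$
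Substituting (16) gives (9). ∎

### B. Proof of Lemma 3

Choose the $\mathbf v_a$ independently and uniformly on the unit sphere. We show that each property holds with probability tending to one as $b\to\infty$.

For a unit vector $\mathbf x$, the cap $\{\mathbf v:\mathbf x^\top\mathbf v\ge0.8\}$ has barycenter $\mu\mathbf x$ with $\mu\ge0.8$. By the standard cap estimates [16, Lemmas 2.2 and 2.3], its measure $\sigma$ satisfies
$$b^{-1/5}\le e^{-2d}\le\sigma\le e^{-0.32d}.$$
For $j\ne a,a'$, put
$$\nu_j^{aa'}=\frac{|\mathbf v_a+\mathbf v_{a'}|}{\mu\sigma(b-2)}$$
if $\mathbf v_j$ lies in the cap centered in the direction of $\mathbf v_a+\mathbf v_{a'}$, and put $\nu_j^{aa'}=0$ otherwise. Each entry is at most $2.5\,b^{1/5}/(b-2)$.

*Property 1.* Condition on $\mathbf v_j$. Then $b\operatorname{av}\nu_j^{aa'}$ is a $U$-statistic of order two in the other $b-1$ vectors, with kernel in $[0,\,2.5\,b^{1/5}]$. The direction of $\mathbf v_a+\mathbf v_{a'}$ is uniform and independent of its length. The mean of the kernel is therefore
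$$E|\mathbf v_a+\mathbf v_{a'}|/\mu\le\sqrt2/0.8<1.77 .$$
For $k$ samples and a kernel in $[0,R]$, Hoeffding's inequality [15] bounds the probability of an upward deviation $t$ by $\exp(-2\lfloor k/2\rfloor t^2/R^2)$. With $t=0.03$ this is $\exp(-\Omega(b^{3/5}))$, and a union bound over $j$ applies.

*Property 2.* Given $\mathbf v_a$ and $\mathbf v_{a'}$, the vectors $\nu_j^{aa'}\mathbf v_j$ are independent, and their means add up to $\mathbf v_a+\mathbf v_{a'}$. The first two terms thus have expectation $O(b^{-3/5})$, and the third has expectation $1/d$. Markov's inequality gives the claim.

*Property 3.* By Hoeffding's inequality for independent indicators, with probability $1-b\exp(-\Omega(b^{3/5}))$ every cap centered at one of the $\mathbf v_a$ contains at most $2\sigma b$ of the vectors. From any set of at least $b/2$ vectors, repeatedly select one and discard its cap. This selects at least $1/(4\sigma)$ vectors, which exceeds $e^{d/4}$ for large $b$. ∎
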